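# SCALAR DOUBLY NONLINEAR DIRICHLET PROBLEMS AS A SINGLE CONVEX MINIMIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that the scalar equation $\partial_t b(u)+\operatorname{div}F(u)-\operatorname{div}\beta(u,\nabla u)\ni f$, with integrable data and homogeneous Dirichlet conditions on a bounded Lipschitz domain, can be written as one convex minimization problem in one additional variable. No parameter and no limit are involved. The minimum is zero, and the value of the functional at any competitor bounds its $L^\infty(0,T;L^1)$ distance from $b(u)$ with constant one. Here $b$ is continuous and nondecreasing, $F$ is continuous, and $\beta$ is maximal monotone in the gradient and measurable in $u$. We assume that $\beta$ is continuous at zero gradient and dominated by its dissipation. If $b$ is not onto, we also assume superlinear coercivity for large $|u|$. No potential structure or polynomial growth is needed. The principle covers the Hele-Shaw model, convection, and nonsymmetric diffusion, and it gives existence, uniqueness, and stability of $b(u)$ in the whole class.

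**Key words.** doubly nonlinear equations, convex minimization, kinetic formulation, Hele-Shaw problem, Dirichlet problem

**AMS subject classifications.** 35K65, 35A15, 47H05, 49J45

## 1. Introduction

We study a global variational principle for the scalar problem

$$\partial_t b(u)+\operatorname{div}\big(F(u)-\mathbf q\big)=f,\qquad \mathbf q\in\beta(u,\nabla u)\quad\text{in }(0,T)\times\Omega, \tag{1.1}$$

with $u=0$ on $\partial\Omega$ and $b(u)(0)=v_0$. The function $b$ is nondecreasing and each $\beta(k,\cdot)$ is a maximal monotone graph in $\mathbb R^d\times\mathbb R^d$. After a change of unknown, (1.1) includes the doubly nonlinear equation

$$\partial_t v+\operatorname{div}\big(G(w)-\mathbf q\big)=f,\qquad v\in\alpha(w),\quad \mathbf q\in\gamma(w,\nabla w), \tag{1.2}$$

where $\alpha$ is an everywhere defined maximal monotone graph, provided that either $\alpha$ is single-valued or $\gamma(w,0)=\{0\}$. If $H$ is the Heaviside graph, $\alpha=\mathrm{id}+H$ gives the Stefan problem and $\alpha=H$ the Hele-Shaw model. Classical references for (1.2) are [3, 14, 24].

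Akagi and Stefanelli [1] connected (1.2) with convex minimization. They showed that minimizers of a family of convex weighted energy-dissipation (WED) functionals converge, along a subsequence, to a solution. Their method requires $G=0$, a potential for $\gamma=\gamma(\nabla w)$, and polynomial growth and coercivity of both graphs. They point out that it covers neither the Hele-Shaw model nor advection.

Our aim is to remove the limit, and these restrictions with it. The construction has two steps. First we pass from $u$ to its graph. With a level variable $k\in\mathbb R$, set

$$\chi=1_{\{k<u\}},\qquad (\rho,P,Q,m)=(1,\ \nabla u,\ \mathbf q,\ \mathbf q\cdot\nabla u)\,\delta_{u}(k).$$

Then $\rho=-\partial_k\chi$ and $P=\nabla\chi$, and the balance law in (1.1) becomes linear in $(\chi,Q,m)$. By Minty's argument, the constitutive law becomes a family of linear inequalities. Second, we allow any probability measure $\nu_{t,x}$ in place of $\delta_{u(t,x)}$, and we minimize the total variation $J$ of the residual of the linear equation. The Dirichlet condition is expressed by leaving the residual free on $\partial\Omega\times\{k=0\}$.

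The functional $J$ is convex. On smooth functions it equals the usual nonconvex $L^1$ residual of (1.1). Our main result, Theorem 2.2, says that this convexification loses nothing. Under assumptions (A0)–(A5) below, $\min J=0$, and there is a function $v=b(u)$ such that every competitor $Z=(\nu,Q,m)$ satisfies

$$\operatorname*{ess\,sup}_{0<t<T}\int_\Omega\int_{\mathbb R}|b(k)-v(t,x)|\,d\nu_{t,x}(k)\,dx\le J(Z). \tag{1.3}$$

Weak solutions, when they exist, are minimizers (Theorem 2.3). The function $v$ is stable under perturbations of the nonlinearities that satisfy the assumptions uniformly (Theorem 2.4).

The principle also extends the well-posedness theory for the Dirichlet problem. Carrillo [11] treats isotropic diffusion that is linear in the gradient, and Li and Wang [19] treat an anisotropic version. For nonlinear diffusion, Carrillo and Wittbold [12] and Andreianov, Bendahmane, Karlsen, and Ouaro [5] assume Leray–Lions growth and coercivity and a Lipschitz-type condition in $u$. Much more general fluxes are allowed in one dimension [25], and saturating fluxes have a separate theory [6]. Here the flux may be multivalued, nonsymmetric, and merely measurable in $u$ away from zero gradient. When $b$ is onto, it need not be coercive.

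Several ingredients are borrowed. The level variable and the mollification argument come from the kinetic formulation [20, 26, 13], and the reduction of Young measures from [15]. The inequalities describe the epigraph of the Fitzpatrick function [16]. The separate treatment of positive and negative levels at the boundary is Carrillo's [11], and the monotone absorption in section 4.5 follows [4]. Related liftings are used for convexification in [2, 9, 22].

Two further observations make the proof work. One is that monotonicity becomes a bilinear inequality between two convex cones, which survives mollification and needs no regularity in $k$. The other concerns the boundary, where different charts require different mollifiers. The limit of the flux on the coincidence set of two solutions can depend on the mollifier, so the local inequalities do not match. We show that the ambiguous part is antisymmetric in the two solutions and cancels after symmetrization.

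Section 2 states the results. Section 3 proves the comparison estimate, section 4 constructs minimizers, and section 5 gives applications.

Like the Brézis–Ekeland–Nayroles principle [10, 23] and its extensions [17, 29], ours is a null-minimization principle; see [7] for error identities based on the former. The doubly nonlinear version in [28] contains the duality product of two unknowns and is not convex in general. Pinzi, Riva, and Savaré [27] convexify abstract doubly nonlinear gradient flows by using measures on the whole Banach state space. Our lifting adds a single real variable and needs no gradient structure. In exchange, it is restricted to scalar equations whose flux does not depend explicitly on $(t,x)$.

## 2. Assumptions and main results

### 2.1. Two convex cones

For vectors $W=(\rho,P,Q,m)$ in $\mathbb R\times\mathbb R^d\times\mathbb R^d\times\mathbb R$, set

$$\langle W,W'\rangle=\rho m'+m\rho'-P\cdot Q'-Q\cdot P'.$$

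Let $\ell(p,q)=(1,p,q,p\cdot q)$ and $e=(0,0,0,1)$. Then

$$\langle\ell(p,q),\ell(p',q')\rangle=(p-p')\cdot(q-q').$$

Let $\gamma$ be a maximal monotone graph with domain $\mathbb R^d$. We denote by $\mathcal C(\gamma)$ the closed convex cone generated by $\ell(\gamma)$ and $e$. Its dual cone is

$$\mathcal D(\gamma)=\{W:\ \rho\ge0,\ \ m\ge q\cdot P+p\cdot Q-(p\cdot q)\rho\ \text{ for all }(p,q)\in\gamma\}.$$

Monotonicity and the definition give

$$\mathcal C(\gamma)\subset\mathcal D(\gamma),\qquad \langle W,W'\rangle\ge0\quad\text{for }W\in\mathcal D(\gamma),\ W'\in\mathcal C(\gamma). \tag{2.1}$$

By maximality, for $\rho\geq0$,

$$(\rho,0,Q,0)\in\mathcal D(\gamma)\iff Q\in\rho\,\gamma(0)\iff(\rho,0,Q,0)\in\mathcal C(\gamma). \tag{2.2}$$

Given closed convex cones $(\mathcal K_k)_{k\in\mathbb R}$, a vector Radon measure $W$ on $\mathbb R$ is called *$\mathcal K$-valued* if $(dW/d|W|)(k)\in\mathcal K_k$ for $|W|$-a.e. $k$. We write $W^a$ for its Lebesgue density and $W^s$ for its singular part.

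### 2.2. Variational formulation

Write $\beta_k=\beta(k,\cdot)$, and let $B_\eta$ be the closed ball of radius $\eta$ about the origin. Our assumptions are the following.

**(A0)** $\Omega\subset\mathbb R^d$ is a bounded Lipschitz domain. The maps $b:\mathbb R\to\mathbb R$ and $F:\mathbb R\to\mathbb R^d$ are continuous and vanish at $0$, and $b$ is nondecreasing.

**(A1)** Each $\beta_k$ is maximal monotone with $0\in\beta_k(0)$. The maps $k\mapsto(\mathrm{id}+\lambda\beta_k)^{-1}z$ are Borel for all $\lambda>0$ and $z\in\mathbb R^d$.

**(A2)** For all $L,R>0$ there is $C_{L,R}$ such that $R|q|\le C_{L,R}+q\cdot p$ whenever $|k|\le L$ and $q\in\beta_k(p)$.

**(A3)** The map $k\mapsto\beta_k(0)$ is Hausdorff continuous. For all $L,\eta>0$ there is $\delta>0$ such that $\beta_k(p)\subset\beta_k(0)+B_\eta$ for $|k|\le L$ and $|p|\le\delta$.

**(A4)** $f\in L^1((0,T)\times\Omega)$, and $v_0\in L^1(\Omega)$ takes values in the closure of $b(\mathbb R)$.

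**(A5)** Either $b(\mathbb R)=\mathbb R$, or there is $k_0>0$ such that, for every $R$ and some $C_R$, we have $q\cdot p\ge R|p|-C_R$ whenever $|k|\ge k_0$ and $q\in\beta_k(p)$.

By (A2), $\beta$ is bounded on bounded sets, so each $\beta_k$ has domain $\mathbb R^d$. Conversely, if $\beta$ satisfies (A1) and is bounded on bounded sets, then (A2) holds in each of the following cases, with bounds locally uniform in $k$:

- $\beta_k$ is bounded;
- $\beta_k$ is a subdifferential;
- $\beta_k$ is superlinearly coercive.

For the last two, use the subgradient or the monotonicity inequality with the point $2Rq/|q|$. Assumption (A3) holds, for instance, if $\beta$ is a continuous function or does not depend on $k$.

Set $\mathcal C_k=\mathcal C(\beta_k)$ and $\mathcal D_k=\mathcal D(\beta_k)$. These cones depend measurably on $k$, since the resolvent parametrizes the graph. The support function $h(k,\xi)$ of $\beta_k(0)$ is continuous by (A3).

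Let $y=(t,x)$, $\Sigma=(0,T)\times\mathbb R^d$, and $X=(-\infty,T)\times\mathbb R^d\times\mathbb R$. We extend $f$ and $v_0$ by zero outside $\Omega$.

**Definition 2.1 (admissible trajectories).** A triple $Z=(\nu,Q,m)$ is *admissible* if the following hold.

1. $(\nu_y)_{y\in\Sigma}$ is a Borel family of probability measures on $\mathbb R$ with $\nu_y=\delta_0$ for $x\notin\Omega$ and $\int_\Sigma\int|b|\,d\nu_y\,dy<\infty$. We put $\rho=dy\otimes\nu_y$, $\chi(y,k)=\nu_y((k,\infty))$, and $P=\nabla\chi$.
2. $Q=\mathbf q\rho$, where $\mathbf q(y,k)\in\mathbb R^d$ vanishes for $x\notin\Omega$ and is $\rho$-integrable on every set $\{|k|\le L\}$.
3. $m$ is a nonnegative measure on $[0,T)\times\overline\Omega\times\mathbb R$. Its $k$-marginal has a bounded density that tends to $0$ as $|k|\to\infty$.
4. For every nonnegative $\varphi\in C_c^\infty((-\infty,T)\times\mathbb R^d)$, the measure $Z[\varphi]=(\rho[\varphi],P[\varphi],Q[\varphi],m[\varphi])$ is $\mathcal D$-valued.

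We call $Z$ *sharp* if all these measures $Z[\varphi]$ are $\mathcal C$-valued.

Brackets denote integration against $\varphi(y)$, which leaves a measure in $k$. Thus $P[\varphi](k)=-\int_\Sigma\chi\nabla\varphi\,dy$. Both $P[\varphi]$ and $m[\varphi]$ have bounded densities, with which we identify them. The admissible trajectories form a convex set $\mathcal A$.

Let $\chi_0(x,k)=1_{\{b(k)<v_0(x)\}}$, and let $db$ be the Stieltjes measure of $b$. Put $\hat Q=Q-F\rho$ and $\hat m=m-F\cdot P$, where $F=F(k)$. Extending everything by zero to $t<0$, we define the distribution

$$\mathcal R(Z)=\big(\partial_t\chi-\delta_0(t)\chi_0\big)\,db-\operatorname{div}\hat Q-\partial_k\hat m-f\rho\quad\text{on }X.$$

Let $\mathcal O=X\setminus\{x\in\partial\Omega,\ k=0\}$. The functional is

$$J(Z)=\sup\big\{\mathcal R(Z)(\Psi):\ \Psi\in C_c^\infty(\mathcal O),\ |\Psi|\le1\big\}. \tag{2.3}$$

It is convex on $\mathcal A$ because $\mathcal R$ is affine.

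Suppose that $u$, $b(u)$, and $\mathbf q-F(u)$ are $C^1$ up to the boundary, that $u=0$ on $\partial\Omega$, and that $\mathbf q\in\beta(u,\nabla u)$. Then $Z=(\delta_u,\mathbf q\rho,\mathbf q\cdot\nabla u\,\rho)$ is admissible, and the chain rule gives

$$J(Z)=\|\partial_tb(u)+\operatorname{div}(F(u)-\mathbf q)-f\|_{L^1}+\|b(u)(0)-v_0\|_{L^1}.$$

### 2.3. Main results

**Theorem 2.2 (exact convex principle).** *Assume (A0)–(A5).*

(i) *$\min_{\mathcal A}J=0$. The minimum is attained at a sharp trajectory with $\nu_y=\delta_{u(y)}$ for a measurable function $u$. The function $v=b(u)$ belongs to $C([0,T];L^1(\Omega))$, and $v(0)=v_0$.*

(ii) *Estimate (1.3) holds for every $Z\in\mathcal A$. In particular, every minimizer is concentrated on $\{b(k)=v(y)\}$. If $b$ is strictly increasing, every minimizer has $\nu=\delta_u$.*

(iii) *If $\tilde v$ corresponds to data $(\tilde v_0,\tilde f)$ satisfying (A4), then for all $t\in[0,T]$*

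$$\int_\Omega(v-\tilde v)^+(t)\,dx\le\int_\Omega(v_0-\tilde v_0)^+dx+\int_0^t\!\!\int_\Omega(f-\tilde f)^+dy.$$

We identify (1.2) with (1.1) in two situations.

- **(a)** $\alpha=b$ is single-valued. We take $u=w$, $F=G$, $\beta=\gamma$, and $g=\mathrm{id}$.
- **(b)** $\alpha$ is maximal monotone with domain $\mathbb R$ and $0\in\alpha(0)$, and $\gamma$ satisfies (A1)–(A3) with $\gamma(\cdot,0)=\{0\}$. We take $u=v+w$ and
$$g=(\mathrm{id}+\alpha)^{-1},\quad b=\mathrm{id}-g,\quad F=G\circ g,\quad\beta(k,p)=\gamma\big(g(k),g'(k)p\big),$$
where $g'$ is a Borel representative with values in $[0,1]$. Then $\beta$ satisfies (A1)–(A3).

In both cases $v=b(u)$ and $w=g(u)$. A *weak solution* of (1.2) is a triple with $v\in L^1$, $w\in L^r(0,T;W_0^{1,r}(\Omega))$, and $\mathbf q,G(w)\in L^{r'}$ for some $1<r<\infty$. It satisfies the two inclusions a.e., and

$$\int\big(v\,\partial_t\varphi+(G(w)-\mathbf q)\cdot\nabla\varphi+f\varphi\big)dy+\int v_0\varphi(0)\,dx=0\quad\text{for all }\varphi\in C_c^\infty([0,T)\times\Omega).$$

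**Theorem 2.3 (weak solutions are minimizers).** *Assume (A0)–(A4) and either (a) or (b). Every weak solution of (1.2) defines a sharp trajectory $(\delta_u,\mathbf q\rho,m)$ with $J=0$, and (1.3) holds with its $v$. In particular, all weak solutions have the same $v$.*

**Theorem 2.4 (stability).** *Let $(b,F,\beta,v_0,f)$ and $(b_n,F_n,\beta^n,v_{0,n},f_n)$ satisfy (A0)–(A5) on the same domain. Assume the following.*

**(C1)** *$b_n\to b$ and $F_n\to F$ locally uniformly, and $v_{0,n}\to v_0$ and $f_n\to f$ in $L^1$.*

**(C2)** *The constants in (A2) are independent of $n$. For all $L,\eta>0$ there is $\delta>0$ such that $\beta^n_k(p)\subset\beta_k(0)+B_\eta$ for $|k|\le L$, $|p|\le\delta$, and all large $n$.*

**(C3)** *For a.e. $k$, every point of the graph $\beta_k$ is a limit of points of the graphs $\beta^n_k$.*

*If $b$ is not onto, assume also that the coercivity in (A5) holds uniformly in $n$. Then $v_n\to v$ in $L^1((0,T)\times\Omega)$.*

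## 3. The comparison estimate

In this section we assume (A0)–(A4). For later use we include an absorption $c:\mathbb R\to\mathbb R$ that is bounded, continuous, and nondecreasing, with $c(0)=0$. We say that $Z\in\mathcal A$ has *defect* $\mu$ if $\mathcal R(Z)+c\rho=\mu$ in $\mathcal O$, where $\mu$ is a finite measure on $\mathcal O$.

**Proposition 3.1.** *Let $Z,\tilde Z\in\mathcal A$ have defects $\mu,\tilde\mu$, and let $\tilde Z$ be sharp. Set*

$$E_b(t)=\int_\Omega\iint|b(k)-b(l)|\,d\nu_{t,x}(k)\,d\tilde\nu_{t,x}(l)\,dx,$$

*and define $E_c$ in the same way with $c$ in place of $b$. Then, for a.e. $\tau\in(0,T)$,*

$$E_b(\tau)+\int_0^\tau E_c\,dt\le(|\mu|+|\tilde\mu|)(\{t\le\tau\}). \tag{3.1}$$

*Suppose in addition that, for a.e. $y$, $\mathbf q(y,k)=\tilde{\mathbf q}(y,k)$ at every common atom $k$ of $\nu_y$ and $\tilde\nu_y$. Then (3.1) also holds with positive parts instead of absolute values in $E_b$ and $E_c$, and with $\mu^++\tilde\mu^-$ on the right.*

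The proof occupies the rest of the section.

### 3.1. A local inequality

Let $\sigma=(f-c)\rho+\mu$. For $\varphi\in C_c^\infty(\Sigma)$ we have, on $\mathbb R\setminus\{0\}$,

$$-\Big(\int\chi\,\partial_t\varphi\,dy\Big)db+\hat Q[\nabla\varphi]=\partial_k\hat m[\varphi]+\sigma[\varphi].$$

All terms other than $\partial_k\hat m[\varphi]$ are Radon measures on $\mathbb R$. Hence $\hat m[\varphi]\in BV_{\rm loc}(\mathbb R)$, and the identity holds on $\mathbb R$ after we add a multiple of $\delta_0$ to $\sigma[\varphi]$. This multiple vanishes if $\varphi$ is supported in $(0,T)\times\Omega$. Since $P[\varphi]$ is a difference of monotone functions, $m[\varphi]$ has one-sided limits everywhere.

Take two probability densities $\omega^1,\omega^2\in C_c^\infty(\mathbb R^{1+d})$, with rescalings $\omega^i_\varepsilon$. Away from $t=0$ and $t=T$, put

$$Z_1(y)=Z[\omega^1_\varepsilon(y-\cdot)],\qquad Z_2(y)=\tilde Z[\omega^2_\varepsilon(y-\cdot)].$$

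Let $\chi_i(y,k)=\rho_i((k,\infty))$ and $\bar\chi_2(y,k)=\rho_2((-\infty,k))$. For each $y$,

$$\partial_t\chi_i\,db=\operatorname{div}\hat Q_i+\partial_k\hat m_i+\sigma_i \tag{3.2}$$

as measures on $\mathbb R$, where $\sigma_i$ includes the multiple of $\delta_0$.

Fix $\theta\in C_c^1(\mathbb R)$ with $0\le\theta\le1$. Define the smooth functions of $y$

$$E^\varepsilon=\int\theta\chi_1\bar\chi_2\,db,\qquad \Phi^\varepsilon=\int\theta\bar\chi_2\,d\hat Q_1-\int\theta\chi_1\,d\hat Q_2+\int\theta'F\chi_1\bar\chi_2\,dk. \tag{3.3}$$

In $k$, the function $\chi_1$ is right-continuous and $\bar\chi_2$ is left-continuous. Thus $\nabla\chi_1=P_1(k+)$ and $\nabla\bar\chi_2=-P_2(k-)$. Integration by parts for $BV$ functions gives

$$\int\theta\bar\chi_2\,d(\partial_k\hat m_1)=-\int\theta\,\hat m_1(k+)\,d\rho_2-\int\theta'\bar\chi_2\hat m_1\,dk,$$

$$-\int\theta\chi_1\,d(\partial_k\hat m_2)=-\int\theta\,\hat m_2(k-)\,d\rho_1+\int\theta'\chi_1\hat m_2\,dk.$$

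Moreover, $\chi_1\hat m_2-\bar\chi_2\hat m_1=\chi_1m_2-\bar\chi_2m_1+F\cdot\nabla(\chi_1\bar\chi_2)$ for a.e. $k$. Therefore (3.2) yields

$$\partial_tE^\varepsilon-\operatorname{div}\Phi^\varepsilon=-\int\theta\,d\Lambda+\int\theta'(\chi_1m_2-\bar\chi_2m_1)\,dk+\int\theta\bar\chi_2\,d\sigma_1-\int\theta\chi_1\,d\sigma_2,$$

where, after cancellation of the terms containing $F$,

$$\Lambda=m_1(k+)\rho_2-P_1(k+)\cdot Q_2+m_2(k-)\rho_1-P_2(k-)\cdot Q_1.$$

We claim that $\Lambda\ge0$. Its Lebesgue density is $\langle Z_1^a,Z_2^a\rangle$, which is nonnegative by (2.1). By (2.2), $Q_i^s=q_i\rho_i^s$ with $q_i(k)\in\beta_k(0)$. The inequalities defining $\mathcal D_k$ with $p=0$ give $m_i\ge h(k,P_i)$ a.e. Since $h$ is continuous,

$$m_i(k\pm)\ge h(k,P_i(k\pm))\quad\text{for every }k.$$

So the singular part of $\Lambda$ is nonnegative as well. We conclude that

$$\partial_tE^\varepsilon-\operatorname{div}\Phi^\varepsilon\le\int|\theta'|(m_1+m_2)\,dk+\int\theta\bar\chi_2\,d\sigma_1-\int\theta\chi_1\,d\sigma_2. \tag{3.4}$$

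The same argument applies with $Z$ and $\tilde Z$ exchanged.

### 3.2. Symmetrization

Let $E(Z,\tilde Z)$ and $\Phi(Z,\tilde Z)$ be given by (3.3) without mollification. They are integrable on $\Sigma$ and vanish for $x\notin\Omega$. Clearly $E^\varepsilon\to E(Z,\tilde Z)$ in $L^1_{\rm loc}$.

Choose Borel functions $w_1\equiv0,w_2,w_3,\dots$ whose values at each $y$ are distinct and include all atoms of $\nu_y+\tilde\nu_y$. This is possible by the Lusin–Novikov theorem [18, Theorem 18.10]. Lemma A.1 in the appendix gives

$$\Phi^\varepsilon-D^\varepsilon(Z,\tilde Z)\to\Phi(Z,\tilde Z)\quad\text{in }L^1_{\rm loc},$$

$$D^\varepsilon(Z,\tilde Z)=\sum_i\kappa_i^\varepsilon\,\theta(w_i)\,\big(\mathbf q(y,w_i)-\tilde{\mathbf q}(y,w_i)\big)\,\nu_y(\{w_i\})\,\tilde\nu_y(\{w_i\}). \tag{3.5}$$

The weights $\kappa_i^\varepsilon\in[0,1]$ depend only on $w_i$ and on the ordered pair of kernels, and $\kappa_1^\varepsilon=0$. If we exchange the trajectories and keep the order of the kernels, then

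$$D^\varepsilon(Z,\tilde Z)+D^\varepsilon(\tilde Z,Z)=0.$$

Hence, for any choice of kernels, the sum of the two left-hand sides of (3.4) converges in distributions to

$$K(Z,\tilde Z)=\partial_t\big(E(Z,\tilde Z)+E(\tilde Z,Z)\big)-\operatorname{div}\big(\Phi(Z,\tilde Z)+\Phi(\tilde Z,Z)\big).$$

Let $\pi$ denote the $y$-marginal of a measure, and put

$$M=\pi\big(|\mu|+|\tilde\mu|+2|\theta'|(m+\tilde m)\big).$$

Inside $\Omega$ the extra multiples of $\delta_0$ are absent. Lemma A.1 also applies to the terms containing $f-c$, and their diagonal contributions cancel. We obtain

$$K(Z,\tilde Z)\le M+s_\theta\quad\text{in }(0,T)\times\Omega, \tag{3.6}$$

where

$$s_\theta(y)=\iint\operatorname{sign}(k-l)\big[\theta(k)(f-c(k))-\theta(l)(f-c(l))\big]\,d\nu_y(k)\,d\tilde\nu_y(l).$$

### 3.3. The boundary

Define $Z^\uparrow$ by moving the mass of $\nu_y$ on $(-\infty,0)$ to $0$ and restricting $Q$ and $m$ to $\{k\ge0\}$. Since $\ell(0,0)\in\mathcal C_0$, the trajectory $Z^\uparrow$ is admissible, and it is sharp if $Z$ is. Since $F(0)=0$, the mollified truncations satisfy (3.2) with $\sigma_i$ replaced by

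$$\sigma_i^\uparrow=1_{[0,\infty)}\sigma_i-m_i(0-)\delta_0.$$

Define $Z^\downarrow$ in the same way on $\{k\le0\}$. Because $\chi_1$ and $\bar\chi_2$ involve open half-lines,

$$\Phi(Z,\tilde Z)=\Phi(Z^\uparrow,\tilde Z^\uparrow)+\Phi(Z^\downarrow,\tilde Z^\downarrow).$$

The same decomposition holds for $E$, and hence for $K$.

Fix $x_0\in\partial\Omega$. Since $\Omega$ is Lipschitz, there are a neighborhood $U$ of $x_0$ and a vector $\xi_0$ such that, for small $\varepsilon$,

$$x\in U,\quad (x-\varepsilon\xi_0+B_\varepsilon)\cap\overline\Omega\ne\emptyset\quad\Longrightarrow\quad x+B_\varepsilon\subset\Omega. \tag{3.7}$$

Take $\omega^2$ supported in the unit ball and $\omega^1=\omega^2(\cdot-(0,\xi_0))$. We apply (3.4) to $(Z^\uparrow,\tilde Z^\uparrow)$ for $x\in U$ and estimate the two source terms.

In the first one, $\bar\chi_2(y,0)=0$, so the atom of $\sigma_1^\uparrow$ at $0$ does not contribute. This term is at most

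$$\big(\pi(1_{\{k>0\}}\mu^+)+|f|\big)*\omega^1_\varepsilon.$$

In the second one, (3.7) shows that $\chi_1(y,k)=0$ for all $k\ge0$ unless $\omega^2_\varepsilon(y-\cdot)$ is supported in $(0,T)\times\Omega$. In that case the unknown multiple of $\delta_0$ vanishes. The positive functional $\varphi\mapsto\tilde m[\varphi](0-)$ is a finite measure $\tilde m_0$ on $\Sigma$. Thus the second term is at most

$$\Big(1_{(0,T)\times\Omega}\big(\pi|\tilde\mu|+|f|+\|c\|_\infty+\tilde m_0\big)\Big)*\omega_\varepsilon^2.$$

Add the same inequality for $(\tilde Z^\uparrow,Z^\uparrow)$ and let $\varepsilon\to0$. By section 3.2, the left-hand side tends to $K(Z^\uparrow,\tilde Z^\uparrow)$.

For $Z^\downarrow$ and $\tilde Z^\downarrow$ we shift the second kernel instead of the first. Now $\chi_1(y,0)=0$, and $\bar\chi_2$ vanishes for $k\le0$ unless the first kernel is supported in $(0,T)\times\Omega$. The argument is otherwise the same, with $1_{\{k<0\}}\mu^-$ and $1_{\{k<0\}}\tilde\mu^-$ in place of $1_{\{k>0\}}\mu^+$ and $1_{\{k>0\}}\tilde\mu^+$. Altogether,

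$$K(Z,\tilde Z)\le M+M'\quad\text{in }(0,T)\times U, \tag{3.8}$$

where $M'$ is a finite measure concentrated on the open set $(0,T)\times\Omega$.

By (3.6) and (3.8), $K(Z,\tilde Z)$ is a Radon measure on $\Sigma$. It vanishes outside $\overline\Omega$, and by (3.8) its restriction to the lateral boundary is at most $M$. Therefore $K(Z,\tilde Z)\le M+s_\theta1_\Omega$ on all of $\Sigma$.

We test with functions of $t$ alone, and let $\theta\uparrow1$ with $\|\theta'\|_{L^1}\le2$ and the support of $\theta'$ leaving every compact set. By item 3 of Definition 2.1, the term containing $\theta'$ disappears. Thus

$$\frac{d}{dt}E_b+E_c\le\pi_t(|\mu|+|\tilde\mu|)\quad\text{in }\mathscr D'(0,T), \tag{3.9}$$

where $\pi_t$ is the $t$-marginal. So far we have used the equations only for $t>0$.

Under the additional hypothesis of the proposition, (3.5) vanishes, also for the truncations, because $\kappa^\varepsilon_1=0$. Symmetrization is then unnecessary, and the same steps give the one-sided form of (3.9).

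### 3.4. The initial time

We claim that

$$\operatorname*{ess\,lim\,sup}_{t\to0}\int_\Omega\int(b(k)-v_0)^\pm\,d\nu_{t,x}\,dx\le\mu^\pm(\{t=0\}). \tag{3.10}$$

We treat the upper sign; the other is symmetric. The integral equals $\iint(1-\chi_0)(\chi-\chi_0)\,db\,dx$.

By (A4), there is $w\in C_c^\infty(\Omega)$ with $\|b(w)-v_0\|_{L^1}$ as small as we wish. Let $\Psi(x,k)=S(k-w(x))$, where $S$ is smooth and nondecreasing, $S=0$ on $(-\infty,\delta]$, and $S=1$ on $[2\delta,\infty)$. Then $\Psi$ vanishes near $\partial\Omega\times\{0\}$, and

$$\int_\Omega\int|\Psi-(1-\chi_0)|\,db\,dx\le\|b(w)-v_0\|_{L^1(\Omega)}+\|b(w+2\delta)-b(w)\|_{L^1(\Omega)}.$$

Let $\zeta(t)$ be smooth and nonincreasing, with $\zeta(0)=1$ and $\zeta=0$ for $t\ge\tau$. We test the equation with $\zeta\Psi$. A cutoff at large $k$ can be removed by item 3 of Definition 2.1, since $\Psi$ does not depend on $x$ there. The term $\int\zeta\,\partial_k\Psi\,dm$ is nonnegative. The terms containing $Q$, $F$, $f$, and $c$ are integrals of integrable functions over $\{0<t<\tau\}$. Hence

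$$-\int\zeta'(t)\iint\Psi(\chi-\chi_0)\,db\,dx\,dt\le\mu^+(\{t<\tau\})+o(1)$$

as $\tau\to0$, uniformly in $\zeta$. Since $-\zeta'$ is an arbitrary smooth probability density on $(0,\tau)$, (3.10) follows.

Combining (3.9), (3.10), and the triangle inequality proves Proposition 3.1. ∎

## 4. Existence of minimizers

### 4.1. Weak solutions

*Proof of Theorem 2.3.* Extend the solution by zero outside $\Omega$ and put $\mathbf z=\mathbf q-F(u)$. For $k>0$, define

$$\hat m[\varphi](k)=\int\Big((v-b(k))^+\partial_t\varphi+1_{\{u>k\}}(f\varphi-\mathbf z\cdot\nabla\varphi)\Big)dy+\int(v_0-b(k))^+\varphi(0)\,dx. \tag{4.1}$$

For $k<0$, replace the positive parts by negative parts and $1_{\{u>k\}}$ by $-1_{\{u\le k\}}$. If $\varphi$ is supported in $\Omega$, the two formulas agree for all $k$ by the weak formulation. Set $m=\hat m+F\cdot P$. Differentiation in $k$ gives $\mathcal R=0$ in $\mathcal O$.

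It suffices to show that $Z[\varphi]$ is $\mathcal C$-valued for $\varphi\ge0$. Indeed, $m$ is then a nonnegative distribution, hence a measure, and (4.1) with nonincreasing $\varphi=\zeta(t)$ gives item 3 of Definition 2.1. Estimate (1.3) then follows from Proposition 3.1.

We use the chain rule inequality of [3]. Let $S$ be nondecreasing with $S(0)=0$ and $S'\in C_c(0,\infty)$. The function $B(s)=\int(s-b(k))^+\,d(S\circ g)(k)$ is convex and Lipschitz, and $S(w)\in\partial B(v)$. Put $v=v_0$ for $t<0$. Test the weak formulation with $\tau^{-1}\int_t^{t+\tau}\varphi S(w)\,dt'$, which is allowed by density, and use

$$B(v(t))-B(v(t-\tau))\le S(w(t))\,(v(t)-v(t-\tau)).$$

As $\tau\to0$, we obtain

$$\int S'(g)g'\,\hat m[\varphi]\,dk\ge\int\varphi S'(w)\,\mathbf z\cdot\nabla w\,dy.$$

Negative levels are treated in the same way. The spatial chain rule gives $g_\#(g'P[\varphi])=w_\#(\varphi\nabla w\,dy)$, where $\#$ denotes the image measure. Since $F=G\circ g$, it follows that

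$$g_\#\big(\rho[\varphi],\,g'P[\varphi],\,Q[\varphi],\,g'm[\varphi]\big)=w_\#\big(\varphi\,\ell(\nabla w,\mathbf q)\,dy\big)+\vartheta e \tag{4.2}$$

for a measure $\vartheta\ge0$. By disintegration and convexity, the right-hand side takes values in the cones $\mathcal C(\gamma(w,\cdot))$. This settles case (a).

In case (b), let $\Gamma$ be the union of the maximal nondegenerate intervals on which $g$ is constant. These intervals are compact, and there are countably many. Outside $\Gamma$, the map $g$ is injective. Hence (4.2) gives $Z[\varphi]^a(k)\in\mathcal C_k$ for a.e. $k$ with $g'(k)>0$. By (2.2), it also shows that, outside $\Gamma$, the measure $Q[\varphi]$ has no singular part and vanishes on $\{g'=0\}$. On $\Gamma$ we have $Q[\varphi]=0$ too, since $\nabla w=0$ a.e. on $\{u\in\Gamma\}$.

Where $g'(k)=0$, the cone is $\mathcal C_k=\{\rho\ge0,\ Q=0,\ m\ge0\}$. It remains to prove that $m[\varphi]\ge0$ a.e. on $\{g'=0\}$.

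The function $m[\varphi]$ has one-sided limits everywhere and is nonnegative a.e. on $\{g'>0\}$. This set has positive measure in every one-sided neighborhood on which $g$ is not constant. So $m[\varphi]\ge0$ a.e. outside $\Gamma$. For each maximal interval $[k_1,k_2]$ of constancy, we also get $m[\varphi](k_1-)\ge0$ and $m[\varphi](k_2+)\ge0$.

Let $k\in(k_1,k_2)$ with $|\{u=k\}|=0$. By symmetry we may suppose $k>0$. Let $m_2$ be the measure $\varphi\mapsto m[\varphi](k_2+)$, and let $z_k=(\min\{v,b(k_2)\}-b(k))^+$. On $\{k_1\le u\le k_2\}$ we have $\mathbf q=0$ and $F(u)=F(k)$. Thus (4.1) gives

$$m[\,\cdot\,](k)=m_2-\partial_tz_k+f1_{\{k<u\le k_2\}}. \tag{4.3}$$

In the same way, the inequality at $k_1-$ says that

$$\partial_tz_{k_1}\le m_2+f1_{\{k_1\le u\le k_2\}}\quad\text{in }(-\infty,T)\times\Omega.$$

Mollify this inequality, compose with $s\mapsto(s-b(k)+b(k_1))^+$, and remove the mollifier. Since $b$ is strictly increasing on $[k_1,k_2]$, we find $\partial_tz_k\le m_2+f1_{\{k<u\le k_2\}}$ on the same set. No spatial derivative occurs, and $z_k=0$ outside $\Omega$. By cutoffs increasing to $1_\Omega$, the inequality extends to all $\varphi\ge0$. Hence (4.3) is nonnegative. ∎

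### 4.2. A priori estimates

Let $Z\in\mathcal A$ have zero defect. For $k>0$, set

$$N(k)=\int_\Omega(v_0-b(k))^+dx+\int|f|\,\nu_y((k,\infty))\,dy,$$

and define $N(k)$ symmetrically for $k<0$. Then $N\le\|v_0\|_{L^1}+\|f\|_{L^1}$, and $N(k)\to0$ as $|k|\to\infty$ by (A4).

Let $\zeta(t)$ be nonincreasing, with $\zeta(0)=1$ and $\zeta=0$ near $T$. Test the equation with $\zeta$ times an approximation of $1_{(k,\infty)}$. For a.e. $k>0$ this gives

$$m[\zeta](k)-\int\zeta'\int(b-b(k))^+d\nu_y\,dy\le N(k).$$

Negative levels are analogous. Hence the $k$-marginal of $m$ is at most $N\,dk$, and

$$\int\big|b-b\circ T_L\big|\,d\rho\le T\big(N(L)+N(-L)\big)\quad\text{for }L>0, \tag{4.4}$$

where $T_L$ is the truncation to $[-L,L]$. Letting $L\to0$ bounds $\int|b|\,d\rho$ in terms of the data.

If $Z$ is sharp, the inequality in (A2) extends from the generators to $\mathcal C_k$. Therefore

$$R|Q|\le C_{L,R}\,\rho+m\quad\text{on }\{|k|<L\}. \tag{4.5}$$

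### 4.3. Passage to the limit

**Proposition 4.1.** *Let a sequence of problems and a limit problem satisfy (A0)–(A4), (C1), and (C2), and let the absorptions $c_n$ converge uniformly to $c$. Let $Z_n$ be sharp with zero defect for the $n$th problem, and suppose that*

$$\lim_{L\to\infty}\limsup_n\rho_n(\{|k|>L\})=0. \tag{4.6}$$

*Let $\mathcal K$ be either $\mathcal C$ or $\mathcal D$, and suppose that*

$$d_n(k):=\sup\{\operatorname{dist}(W,\mathcal K_k):W\in\mathcal C(\beta_k^n),\ |W|\le1\}\to0\quad\text{locally in measure}. \tag{4.7}$$

*Then a subsequence converges weakly to some $Z\in\mathcal A$ with zero defect, and $Z[\varphi]$ is $\mathcal K$-valued for all $\varphi\ge0$. If $b_n(k)=v_n(y)$ $\rho_n$-a.e. and $b(k)=v(y)$ $\rho$-a.e., then $v_n\to v$ in $L^1$ along this subsequence.*

*Proof.* By (4.6) and section 4.2, we may assume that $\nu_n\to\nu$ as Young measures and that $m_n\to m$ and $Q_n\to Q$ as Radon measures on $X$. The functions $N_n$ converge boundedly to $N$ outside a countable set, so the $k$-marginal of $m$ is at most $N\,dk$. Inequality (4.5) passes to the limit for every $R$, which implies $Q\ll\rho$. Thus items 1–3 of Definition 2.1 hold. The equation is linear and passes to the limit by (C1).

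We turn to the constraint. Fix $\varphi\ge0$ and a bounded open interval $I$, and write $Z_n[\varphi]=W_n=(\rho_n,P_n,Q_n,m_n)$ on $I$. The masses of $\rho_n$ and the densities of $P_n$ and $m_n$ are bounded uniformly in $n$.

Given $\eta\in(0,1)$, take $\delta$ from (C2). For a unit vector $\xi$, the inequality defining $\mathcal D(\beta_k^n)$ with $p=\delta\xi$ gives, for large $n$,

$$\xi\cdot Q_n\le\big(h(k,\xi)+\eta\big)\rho_n+C\delta^{-1}dk. \tag{4.8}$$

For $\lambda>0$, let $A_n\subset I$ be the set $\{\rho_n^a\le\lambda\}$ minus a null set carrying $W_n^s$. Then $|I\setminus A_n|\le C/\lambda$. By (4.8), the measures $1_{A_n}W_n$ have uniformly bounded densities. Along a subsequence they converge weakly* in $L^\infty$ to some $W'$. By (4.7), dominated convergence, and convexity of the distance, $W'$ is $\mathcal K$-valued.

Let $W''=Z[\varphi]-W'$, and let $\vartheta$ be a weak limit of $1_{I\setminus A_n}dk$. Then $\vartheta(I)\le C/\lambda$ and $|P''|+|m''|\le C\vartheta$. Since $h$ is continuous, (4.8) gives

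$$\xi\cdot Q''\le\big(h(k,\xi)+\eta\big)\rho''+C\delta^{-1}\vartheta\quad\text{for all unit vectors }\xi.$$

The functional $\Delta(W)=\int_I\operatorname{dist}(dW/d|W|,\mathcal K_k)\,d|W|$ is subadditive. Using (2.2), we get

$$\Delta(Z[\varphi])\le\Delta(W'')\le C\eta+C(1+\delta^{-1})/\lambda.$$

Letting $\lambda\to\infty$ and then $\eta\to0$ shows that $Z[\varphi]$ is $\mathcal K$-valued.

For the last assertion, (4.4) gives, for all $L$ outside a countable set,

$$\limsup_n\|v_n-v\|_{L^1}\le\int|b\circ T_L-v|\,d\rho+T\big(N(L)+N(-L)\big).$$

The right-hand side tends to $0$ as $L\to\infty$. ∎

### 4.4. Approximation

We now assume (A0)–(A5). Let $Y_n(k,\cdot)$ be the Yosida approximation of $\beta_k$ with parameter $1/n$. Thus $Y=Y_n(k,p)$ satisfies $Y\in\beta_k(p')$, where $p'=p-Y/n$ and $|p'|\le|p|$. For $a=Y+p/n$ we have

$$p\cdot a=p'\cdot Y+(|Y|^2+|p|^2)/n.$$

Comparing $\ell(p,a)$ with $\ell(p',Y)+n^{-1}(|Y|^2+|p|^2)e\in\mathcal C_k$, we obtain

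$$\operatorname{dist}(\ell(p,a),\mathcal C_k)\le n^{-1}(|Y|^2+|p|^2)^{1/2}\le n^{-1/2}(1+p\cdot a).$$

Next we average in $k$:

$$a_{n,j}(k,p)=\frac pn+\frac j2\int_{k-1/j}^{k+1/j}Y_n(l,p)\,dl.$$

This function is continuous, and it is Lipschitz and strongly monotone in $p$. For a.e. $k$, it converges to $Y_n(k,p)+p/n$ as $j\to\infty$, locally uniformly in $p$. The quotient

$$\frac{\operatorname{dist}(\ell(p,a_{n,j}(k,p)),\mathcal C_k)}{1+p\cdot a_{n,j}(k,p)}$$

is at most $C_n/|p|$ for $|p|\ge1$, as one sees by comparing with multiples of $e$. So its supremum over $p$ has upper limit at most $n^{-1/2}$ as $j\to\infty$, for a.e. $k$.

Choose $j=j(n)\ge n$ so that this supremum is at most $2n^{-1/2}$ on $(-n,n)$ outside a set of measure $1/n$. Set $\beta^n=a_{n,j(n)}$. For these good levels $k$, sublinearity gives

$$\operatorname{dist}(W,\mathcal C_k)\le2n^{-1/2}(\rho+m)\quad\text{for all }W\in\mathcal C(\beta_k^n).$$

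Thus (4.7) holds with $\mathcal K=\mathcal C$.

The inclusion in (C2) follows from (A3), from $|p'|\le|p|$, and from the convexity of $\beta_k(0)$. Assumption (A2) holds uniformly in $n$, because

$$R|Y|\le C_{L+1,R}+Y\cdot p,\qquad R|p|/n\le R^2+|p|^2/n.$$

In the coercive case of (A5), we have

$$Y\cdot p\ge R|p'|-C_R+n|p-p'|^2\ge R|p|-C_R-R^2.$$

So the $\beta^n$ are uniformly coercive for $|k|\ge k_1:=k_0+1$.

Choose smooth increasing bi-Lipschitz functions $b_n\to b$ locally uniformly, with $b_n(0)=0$. Put $F_n=F\circ T_n$, $v_{0,n}=T_nv_0$, and $f_n=T_nf$. For $s\in[0,1]$, consider

$$\partial_tb_n(u)+\operatorname{div}\big(F_n(u)-\beta^n(u,\nabla u)\big)+s\arctan u=f_n-2s\quad\text{in }(0,T)\times\Omega, \tag{4.9}$$

with $u=0$ on $\partial\Omega$ and $b_n(u)(0)=v_{0,n}$.

This problem has a weak solution $u_n^s\in L^2(0,T;H^1_0(\Omega))$. To see this, write it in terms of $v=b_n(u)$ and freeze $v$ in the coefficients and in the lower-order terms. The frozen problem is strongly monotone and Lipschitz, so it has a unique solution. The solution map is continuous on $L^2$, and its range is bounded in $L^2(H_0^1)\cap H^1(H^{-1})$. Schauder's theorem gives a fixed point.

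By Theorem 2.3(a), $u_n^s$ defines a sharp trajectory $Z_n^s$. It has zero defect for the absorption $s\arctan$ and the source $f_n-2s1_\Omega$.

We check (4.6), uniformly in $s$. If $b$ is onto, it follows from the bound on $\int|b_n|\,d\rho_n$. Otherwise, apply Poincaré's inequality in $W^{1,1}_0$ to $z=T_L((u_n^s-k_1)^+)$. By coercivity, (4.2), and the bound on the marginal of $m$,

$$L\,|\{u_n^s>k_1+L\}|\le C\|\nabla z\|_{L^1}\le\frac CR\,(L+C_R+R^2). \tag{4.10}$$

Divide by $L$, let $L\to\infty$, and then let $R\to\infty$. Negative levels are treated in the same way.

### 4.5. Proofs of the main results

*Proof of Theorem 2.2.* Let $s\in\{1,1/2,1/3,\dots\}$. By Proposition 4.1, along one subsequence $Z_n^s$ converges for every such $s$ to a sharp trajectory $Z^s$ with zero defect. Apply Proposition 3.1 to $Z^s$ and itself. Since $s\arctan$ is strictly increasing, $E_c=0$ forces $\nu^s=\delta_{u^s}$ for some function $u^s$. Hence $u_n^s\to u^s$ in measure.

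Let $s>s'$. As a trajectory for problem (4.9) with parameter $s'$, $Z_n^s$ has the defect

$$-(s-s')(2+\arctan k)1_\Omega\,\rho\le0.$$

The gradients of $u_n^s$ and $u_n^{s'}$ agree a.e. where these functions coincide, and so do their fluxes. The one-sided part of Proposition 3.1 therefore gives $u_n^s\le u_n^{s'}$.

Thus $u^s$ increases, as $s\downarrow0$, to a function $u$. It is finite a.e. by the uniform tightness. Choose $n(s)\to\infty$ so that $u^s_{n(s)}\to u$ in measure. Proposition 4.1 now yields a sharp trajectory $Z_*$ with $\nu=\delta_u$ and $J(Z_*)=0$.

Put $v=b(u)$. Applying (3.9) to $Z_*$ and its translate in time, we find

$$\|v(t+\tau)-v(t)\|_{L^1(\Omega)}\le2\operatorname*{ess\,sup}_{t'<2\tau}\|v(t')-v_0\|_{L^1(\Omega)}+\|f(\cdot+\tau)-f\|_{L^1((0,T-\tau)\times\Omega)}$$

for a.e. $t<T-\tau$. By (3.10), the right-hand side tends to $0$ with $\tau$. So $v$ has a representative in $C([0,T];L^1(\Omega))$, and $v(0)=v_0$. This proves (i).

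If $J(Z)<\infty$, then $Z$ has, for $c=0$, a defect of total mass $J(Z)$. Proposition 3.1 with $\tilde Z=Z_*$ gives (ii).

For (iii), take $s=0$ in (4.9), once for each set of data. Relative to the first set of data, the second solution has the defect

$$\delta_0(t)(\tilde\chi_{0,n}-\chi_{0,n})\,db_n+(\tilde f_n-f_n)\tilde\rho_n.$$

The one-sided part of Proposition 3.1 gives (iii) for the approximations. By Proposition 4.1 and (ii), they converge in $L^1$ to $v$ and $\tilde v$. The inequality passes to the limit for a.e. $t$, and for all $t$ by continuity. ∎

*Proof of Theorem 2.4.* Take the sharp minimizers $Z_n$ just constructed. If $b$ is onto, (4.6) follows from section 4.2. Otherwise it follows from the bound (4.10) on the level sets, which the minimizers inherit with constants independent of $n$.

Let $k$ be a level at which (C3) holds. Every limit of vectors $W_n\in\mathcal C(\beta_k^n)\subset\mathcal D(\beta_k^n)$ lies in $\mathcal D_k$. Hence (4.7) holds with $\mathcal K=\mathcal D$.

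By Proposition 4.1, every subsequence has a further subsequence that converges to a minimizer of $J$. By Theorem 2.2(ii), this minimizer is concentrated on $\{b(k)=v\}$. Thus $v_n\to v$ in $L^1$. ∎

## 5. Applications to nonlinear diffusion

Without coercivity, weak solutions in the sense of section 2.3 need not exist. For continuous fluxes, minimizers still satisfy (1.1) in the following concrete sense.

**Proposition 5.1.** *Assume (A0)–(A5), with $\beta$ single-valued and continuous. Let $Z$ be a minimizer with $\nu=\delta_u$, and write $\mathbf q(y)=\mathbf q(y,u(y))$. For every $w\in C^1((0,T)\times\Omega)$ we have $\mathbf q=\beta(u,\nabla w)$ a.e. on $\{u=w\}$. If $u$ is bounded, the balance law in (1.1) holds in distributions.*

*Proof.* For the last assertion, test with $\varphi(y)\theta(k)$ and let $\theta\uparrow1$.

For the first, let $S_\delta(s)=\delta S(s/\delta)$, where $0\le S'\in C_c^\infty(\mathbb R)$ and $S'(0)=1$. Take $0\le\varphi\in C_c^\infty((0,T)\times\Omega)$ and set $\Psi_\delta=\varphi\,S_\delta'(k-w)$. For a continuous vector function $a(k)$,

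$$\int_{-\infty}^ua(k)S_\delta''(k-w)\,dk=a(w)S_\delta'(u-w)+o(1)$$

uniformly on the support of $\varphi$. Hence, as $\delta\to0$,

$$(a\cdot P)(\Psi_\delta)\to\int_{\{u=w\}}\varphi\,a(w)\cdot\nabla w\,dy.$$

Now test $\mathcal R=0$ with $\varphi\,S_\delta(k-w)\theta(k)$, where $\theta=1$ near $w(\operatorname{supp}\varphi)$. The time term tends to zero because $b$ is continuous, and so do all terms in which $S_\delta$ is not differentiated. The two remaining terms with $F$ cancel in the limit. We are left with

$$\int\Psi_\delta\,dm\to\int_{\{u=w\}}\varphi\,\mathbf q\cdot\nabla w\,dy.$$

For fixed $p$, the distribution $m-\beta(k,p)\cdot P-p\cdot Q+p\cdot\beta(k,p)\rho$ is nonnegative. Testing it with $\Psi_\delta$ and letting $\delta\to0$ gives

$$(\mathbf q-\beta(w,p))\cdot(\nabla w-p)\ge0\quad\text{a.e. on }\{u=w\}.$$

We take $p$ in a countable dense set and use maximality. ∎

We list some equations covered by Theorem 2.2. In each of them the data are only assumed to satisfy (A4), and any continuous convection $F$ may be added.

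- *Stefan, porous medium, and fast diffusion equations.* Let $\alpha$ be everywhere defined and onto, with $0\in\alpha(0)$. Let $\gamma=\gamma(p)$ be the subdifferential of a finite convex function with minimum at $0$. Suppose that $\alpha$ is single-valued or $\gamma(0)=\{0\}$. No relation between the growth rates of $\alpha$ and $\gamma$ is needed. When the hypotheses of [1] also hold, the WED limits are weak solutions, so they coincide with our $v$ by Theorem 2.3.

- *The Hele-Shaw model.* Here $\alpha=H$, $b(k)=\min\{k^+,1\}$, and $\beta(k,p)=\gamma(1_{\mathbb R\setminus[0,1]}(k)\,p)$. The graph $\gamma$ may be any everywhere defined, superlinearly coercive maximal monotone graph with $\gamma(0)=\{0\}$. It need not have a potential. The principle determines the saturation $v$. We do not claim uniqueness of the pressure.

- *Noncoercive diffusion.* With $b=\mathrm{id}$, one may take the total variation flux $\beta=\partial|\cdot|(p)$ or the relativistic heat flux $\beta=|k|p/\sqrt{k^2+|p|^2}$. One may also take $\beta_i=A_i(k)|p_i|^{r_i-2}p_i$, where $r_i>1$ and the $A_i\ge0$ are locally bounded Borel functions.

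When $b$ is onto, Theorem 2.4 applies to $\beta+n^{-1}\mathrm{id}$, so $v$ is the vanishing viscosity limit. For $b=\mathrm{id}$ and $\beta=0$, under the hypotheses of [8], it is therefore the Bardos–le Roux–Nédélec solution.

Finally, some restriction such as (a) or (b) is necessary in Theorem 2.3. Take $\alpha=\mathrm{id}+H$, $\gamma=\mathrm{id}+\partial|\cdot|$, and $G=0$, $f=0$. For every small $\lambda$, the triple

$$w=0,\qquad v=\tfrac12+\lambda t,\qquad \mathbf q=(\lambda x_1,0,\dots,0)$$

is a weak solution with $v_0=1/2$. These solutions have different $v$, so they cannot all be null minimizers of a functional satisfying (1.3).

## Appendix A

Let $\lambda=(\lambda_y)$ and $\tilde\lambda=(\tilde\lambda_y)$ be Borel families of finite signed measures on $\mathbb R$. With the kernels of section 3.1, set

$$\mathcal B(\lambda,\tilde\lambda)(y)=(\lambda_y\otimes\tilde\lambda_y)(\{k>l\}),\qquad \mathcal B^\varepsilon(\lambda,\tilde\lambda)=\mathcal B(\lambda*\omega^1_\varepsilon,\tilde\lambda*\omega^2_\varepsilon).$$

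**Lemma A.1.** *Suppose that one of the functions $\|\lambda_y\|$, $\|\tilde\lambda_y\|$ is locally integrable and the other is bounded. Let $w_i$ be Borel functions whose values at each $y$ are distinct and include all atoms of both measures. Put $\lambda_i(y)=\lambda_y(\{w_i(y)\})$, define $\tilde\lambda_i$ likewise, and let $\kappa_i^\varepsilon=\mathcal B^\varepsilon(\delta_{w_i},\delta_{w_i})$. Then*

$$\mathcal B^\varepsilon(\lambda,\tilde\lambda)-\sum_i\kappa_i^\varepsilon\lambda_i\tilde\lambda_i\to\mathcal B(\lambda,\tilde\lambda)\quad\text{in }L^1_{\rm loc}.$$

*Proof.* Split $\lambda$ into its nonatomic part and the pieces $\lambda_i\delta_{w_i}$, and do the same for $\tilde\lambda$. We have

$$|\mathcal B^\varepsilon(\lambda,\tilde\lambda)|\le(\|\lambda\|*\omega^1_\varepsilon)(\|\tilde\lambda\|*\omega_\varepsilon^2),$$

and the right-hand side converges in $L^1_{\rm loc}$ to $\|\lambda\|\|\tilde\lambda\|$. This bound makes the tails of the decompositions negligible. By bilinearity, it suffices to consider one pair of nonnegative pieces.

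Suppose first that the two pieces have no common atom. At a.e. $y$, their mollifications converge narrowly, by Lebesgue's differentiation theorem, and so do the products. The limit product does not charge the diagonal, which is the boundary of $\{k>l\}$. Hence $\mathcal B^\varepsilon\to\mathcal B$ a.e., and in $L^1_{\rm loc}$ by the bound above.

Otherwise the pieces are $\lambda_i\delta_{w_i}$ and $\tilde\lambda_i\delta_{w_i}$. Then $\mathcal B=0$, while

$$\mathcal B^\varepsilon(y)=\iint\omega^1_\varepsilon(y-y')\,\omega_\varepsilon^2(y-y'')\,\lambda_i(y')\tilde\lambda_i(y'')\,1_{\{w_i(y')>w_i(y'')\}}\,dy'\,dy''.$$

By continuity of translations, replacing $\lambda_i(y')\tilde\lambda_i(y'')$ by $\lambda_i(y)\tilde\lambda_i(y)$ produces an error that tends to zero in $L^1_{\rm loc}$. What remains is $\kappa^\varepsilon_i\lambda_i\tilde\lambda_i$. ∎
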